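# Navigation Below the Noise Level: Memoryless Feedback under Independent Gaussian Localization Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that steers by a navigation function sees its position through a noisy tracker. The usual remedy enlarges the obstacles in proportion to the noise, which closes narrow passages. We show that this is unnecessary when the robot moves exactly as commanded and the tracking errors are centered Gaussians, of known covariance and independent from step to step.

In every known static world, a randomized feedback that uses only the current measurement reaches the target with arbitrarily small collision probability along its whole path. It does so from every start that has a route of clearance $w$ and at most a given length, however large the standard deviation $\sigma$. The number of steps is nearly linear in that length, times $\exp(O(\sigma^2/w^2))$. We prove that no memoryless feedback improves this worst-case exponent by more than a constant factor.

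For disjoint discs in the plane, with comparable radii and noise at most comparable to the radii, an explicit feedback needs time only polynomial in $1/w$ and the workspace size. This holds even when the centers are also seen only through noisy measurements. If the discs may overlap, no polynomial bound is possible.

## 1 Introduction

A navigation function (NF) turns motion planning into a rule with no internal state: measure the position, then move downhill. Koditschek and Rimon [1] constructed such functions for sphere worlds, assuming exact measurements.

Hacohen, Shoval and Shvalb [2] asked whether this approach can handle Gaussian localization errors, with a prescribed collision probability $\Delta$, without enlarging the state space. Their *probability navigation function* adds the robot's covariance to that of each obstacle and convolves the obstacle with the resulting Gaussian. The enlarged obstacles are assumed to be disjoint. Safety margins also underlie chance-constrained planning [3] and measurement-robust barrier functions [4]. In these methods a passage narrower than the margin is closed.

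A second approach analyzes the noisy feedback loop itself. Erdmann [5] studied randomized loops that use only the current sensor value. The closest work to ours is that of Paternain and Ribeiro [6], who prove safety and convergence for stochastic descent of an NF among suitably curved convex obstacles. They assume that, near an obstacle, *every realization* of the estimated direction points away from it. In their sensor example the distance error vanishes at the boundary. Tracking errors of fixed variance violate this assumption, since the measured position may lie inside the obstacle or beyond it.

Other work concerns noise in the dynamics [7, 8], adversarial measurement errors [9], or information-theoretic limits of sensing [10]. To our knowledge, it has not been determined what memoryless navigation can achieve under persistent Gaussian localization errors.

This paper gives upper and lower bounds for that problem. The sensor already convolves the feedback with a Gaussian, so we *deconvolve* a navigation field before using it. The deconvolution kernel is that of Stefanski and Carroll [11], and its exponential cost is familiar in statistics [12]. The work lies in building fields that tolerate the loss of their high frequencies, and in showing that no other feedback avoids the cost. Saddle points are handled with Rantzer's density criterion [13], which Loizou and Jadbabaie [14] connected to NFs.

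### 1.1 Problem formulation

Let the free configuration space $\mathcal F\subset\mathbb R^n$, $n\ge2$, be bounded and open. The robot's shape is absorbed into the obstacles, and the target is the origin. The *clearance* of a point or path is its distance from $\mathbb R^n\setminus\mathcal F$.

A *memoryless feedback* is a measurable rule $u$, the same at every step, that produces the motion
$$q_{t+1}=q_t+u(q_t+\xi_t,\zeta_t).$$
The errors $\xi_t\sim\mathcal N(0,\Sigma_0)$ are independent, with known $\Sigma_0\preceq\sigma^2I$. The $\zeta_t$ are the feedback's own independent, identically distributed random inputs. The robot travels on the segments $[q_t,q_{t+1}]$.

Given $w>0$ and $0<\Delta<1$, the feedback is *$(T,\Delta)$-successful* from $q_0$ if, with probability at least $1-\Delta$, the first $T$ segments lie in $\mathcal F$ and $|q_T|\le w$.

> ***For which worlds, noise levels and permitted collision probabilities does a successful memoryless feedback exist, and how many steps does it need?***

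Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$.

**Theorem 1 (all worlds).** *Let $\mathcal F$ be known and let $\Lambda\ge w$. Let $\mathcal S$ be the set of points joined to the target by a path of length at most $\Lambda$ and clearance at least $w$. For every $\sigma$ and $\Delta$, one memoryless feedback is $(T,\Delta)$-successful from every point of $\mathcal S$, with*
$$T\le C\,e^{C\sigma^2/w^2}\,\frac{\Lambda}{w}\,\log^2\frac{2\Lambda}{w\Delta}.$$

Next consider the geometry of [2]. A *sphere world* is an open ball $B(c_0,R_0)$ with closed balls $\bar B(c_i,R_i)$, $1\le i\le M$, removed from its interior. We assume $w\le r\le R_0$ and $r\le R_i\le\kappa r$ for $i\ge1$. The obstacles, the outer boundary and the target are at mutual distance at least $w$.

Here the feedback does not know $c_1,\dots,c_M$. At each step it also receives measurements $\hat c_i\sim\mathcal N(c_i,\Sigma_i)$, with known $\Sigma_i\preceq(\kappa r)^2I$. All errors are independent. The radii and the outer ball are known.

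**Theorem 2 (sphere worlds).** *Put $m=\log(eR_0/w)$. One explicit memoryless feedback is $(T,\Delta)$-successful for every such placement of the centers and every start of clearance at least $w$, with*
$$T\le\exp\Big(Cm+C\frac{\sigma^2}{r^2}m^{2-2/n}\Big)\log^2\frac2\Delta,\qquad C=C(n,\kappa).$$
*In the plane this is $(eR_0/w)^{C(1+\sigma^2/r^2)}\log^2(2/\Delta)$. If $\sigma=0$, it is polynomial in $R_0/w$ in every dimension.*

The lower bounds allow the feedback to know the world exactly and to take steps of any length.

**Theorem 3 (lower bounds).** *Let $\Sigma_0=\sigma^2I$.*

*(a) If $\sigma\ge Cw$, there are a world and a start, with a route of clearance $w$ and length at most $Cw(\sigma/w)^{2n}$, from which every $(T,1/4)$-successful memoryless feedback has $T\ge e^{c\sigma^2/w^2}$.*

*(b) There is $\Delta_n>0$ with the following property. If $\sigma\ge Cr$, there is a sphere world with all obstacle radii equal to $r$, $w=r$ and $R_0\le C\sigma^2/r$, in which every memoryless feedback that is $(T,\Delta_n)$-successful from all starts of clearance at least $w$ has $T\ge e^{c\sigma^2/r^2}$.*

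*(c) Let $n=2$ and fix $\sigma/r>0$, on which $c$ and $C$ may now depend. For all small $w/r$ there is a world of diameter at most $Cr(r/w)^{1/6}$ whose obstacles are overlapping discs of radius $r$. It has a start, with a route of clearance $w$, from which every $(T,1/4)$-successful memoryless feedback has $T\ge e^{c(r/w)^{1/3}}$.*

Part (a) shows that the exponent in Theorem 1 is optimal. It also measures the value of memory: a robot that can average $\lceil\sigma^2/w^2\rceil$ measurements per move needs only polynomial time, by Theorem 1. Parts (b) and (c) show that Theorem 2 needs both its exponential dependence on $\sigma^2/r^2$ and the disjointness of the true obstacles.

Errors in the map that are never measured again cannot be averaged out. Even then, the robot's own error need not raise the attainable risk.

**Corollary.** *Let the obstacles form a random closed set, independent of all $\xi_t$ and $\zeta_t$. Suppose some fixed path from $q_0$ to the target meets this set with probability less than $\Delta$. Then for every $\sigma$ and all small $w$, some memoryless feedback is $(T,\Delta)$-successful from $q_0$ for some $T$.*

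## 2 Deconvolution of a feedback

### 2.1 Deconvolution of the robot's error

Fix a smooth even function $\hat\chi$ with values in $[0,1]$, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. For $\Omega>0$ define two kernels by their Fourier transforms:
$$\hat\chi_\Omega(\omega)=\hat\chi(\omega/\Omega),\qquad \hat K_\Omega(\omega)=\hat\chi(\omega/\Omega)\,e^{\omega^T\Sigma_0\omega/2}.$$

**Lemma 1.** *For bounded measurable $g$ and $\xi\sim\mathcal N(0,\Sigma_0)$,*
$$\mathbb E\,(K_\Omega*g)(q+\xi)=(\chi_\Omega*g)(q),\qquad \|K_\Omega\|_1\le Ce^{3\sigma^2\Omega^2}.$$
*If $g$ has bounded $C^2$ norm, then $\|\chi_\Omega*g-g\|_{C^1}\le C\|g\|_{C^2}/\Omega$.*

*Proof.* Averaging over $\xi$ multiplies the Fourier transform by $e^{-\omega^T\Sigma_0\omega/2}$, which gives the identity. After scaling to $\Omega=1$, Cauchy–Schwarz and Plancherel give
$$\|K_1\|_1\le C\|\hat K_1\|_{H^n}\le C(1+\sigma^2)^ne^{2\sigma^2}.$$
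The last claim follows from $\int\chi_\Omega=1$ and $\int|x||\chi_\Omega(x)|\,dx\le C/\Omega$. ∎

### 2.2 Deconvolution of an obstacle's error

**Lemma 2.** *Let $\psi(z)=e^{(R^2-|z|^2)/2s^2}$ and $\xi\sim\mathcal N(0,\Sigma)$, where $s\ge1$, $0<R\le s/(10n)$ and $\Sigma\preceq(s/(10n))^2I$. Let $\phi$ be a product of two functions from the list $1-\psi,\partial_1\psi,\dots,\partial_n\psi$. There is an explicit $\tilde\phi$ with*
$$\mathbb E\,\tilde\phi(z-\xi)=\phi(z),\qquad\|\tilde\phi\|_{C^1}\le C.$$
*For $\phi=(1-\psi)^2$ we also have $|\tilde\phi|\le1$.*

*Proof.* By scaling, it suffices to treat $s=1$. Then $\phi$ is a linear combination, with bounded coefficients, of $1$ and derivatives of $\psi$ and $\psi^2$ of order at most two. In this combination replace $e^{-|z|^2/2t}$, for $t\in\{1,\frac12\}$, by
$$\det(I-\Sigma/t)^{-1/2}E_t(z),\qquad E_t(z)=e^{-z^T(tI-\Sigma)^{-1}z/2}.$$
Covariances add under convolution, so the result $\tilde\phi$ has the required mean. Its $C^1$ norm is bounded.

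For $\phi=(1-\psi)^2$ we obtain $\tilde\phi=1-2a_1E_1+a_2E_{1/2}$, where $1\le a_1,a_2\le1.1$ and $E_1^3\le E_{1/2}\le E_1$. Hence $\tilde\phi\le1$. Since $E_1^3\ge3E_1-2$, also $\tilde\phi\ge-1$. ∎

## 3 Probability navigation fields

We now define the fields $g$ that the robot should follow on average. Throughout Sections 3 and 4, $\zeta$ is uniform in the unit ball. The gain $\eta$ and the cutoff $\Omega$ are chosen in Section 4.

### 3.1 General worlds

Assume $\mathcal S\ne\emptyset$. Let $H$ be a large integer depending only on $n$, and choose units so that $w=2\sqrt n\,H$. Call the closed cubes of the grid $H\mathbb Z^n$ *blocks*. Let $X$ be the union of the blocks that meet $\mathcal S$, and put
$$P=X\cap\mathbb Z^n,\qquad d(q)=\operatorname{dist}(q,X),\qquad\mathcal U=\{d<H/8\}\subset\mathcal F.$$
Let $D(v)$ be the distance from $v$ to $0$ in the nearest-neighbor graph on $P$.

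Fix a smooth $\phi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/3$. With $a=20n$, define on $\mathcal U$
$$\rho(q)=\sum_{v\in P}\phi\Big(\frac{|q-v|}{H}\Big)e^{-a(2D(v)+|q-v|^2)},\qquad W=-\log\rho. \tag{1}$$
Let $g$ be $-\nabla W$ times a smooth cutoff that equals $1$ on $\{d\le H/9\}$, is supported in $\mathcal U$, and has $C^2$ norm at most $C$. The feedback at the measured position $\hat q$ is
$$u=\eta\big((K_\Omega*g)(\hat q)+\zeta\big). \tag{2}$$

### 3.2 Sphere worlds

Choose units so that $r=1$, and put $s=10n\kappa m^{1/n}$ and $L=R_0+s$. Define
$$\beta_i=1-e^{(R_i^2-|q-c_i|^2)/2s^2}\quad(i\ge1),\qquad\beta_0=(R_0^2-|q-c_0|^2)e^{-|q|^2/L^2},$$
and $\beta=\prod_{i=0}^M\beta_i$. As in [2], the obstacle factors saturate with Gaussian tails. Here they vanish on the true boundaries, so $\mathcal F=\{\beta>0\}$.

For a small $\varepsilon>0$ put
$$V=\tfrac12|q|^2-\varepsilon\log\beta,\qquad Q=(\beta^2+|\nabla\beta|^2)I-\nabla\beta\nabla\beta^T\succeq\beta^2I,$$
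$$g=-Q\nabla V=-(\beta^2+|\nabla\beta|^2)\,q+\big(\varepsilon\beta+\langle q,\nabla\beta\rangle\big)\nabla\beta. \tag{3}$$
The last expression defines $g$ on all of $\mathbb R^n$.

Each component of $g$ is a sum of at most $C(M+1)^2$ terms of the form $\phi_0(q)\prod_{i=1}^M\phi_i(q-c_i)$. For $i\ge1$ the factors are of the type in Lemma 2, and in each term all but at most two of them equal $\beta_i^2$.

Replace every $\phi_i(q-c_i)$ by $\tilde\phi_i(q-\hat c_i)$, and call the result $\tilde g(q;\hat c)$. Estimating a product factor by factor is also used in [6]. By independence, $\mathbb E\,\tilde g(q;\hat c)=g(q)$. The feedback is
$$u=\eta\big((K_\Omega*\tilde g(\cdot\,;\hat c))(\hat q)+\zeta\big). \tag{4}$$

## 4 Is $g$ a probability navigation field?

**Definition.** Let $A\ge2$ and $\Gamma\ge1$. A $C^1$ field $g$ is an *$(A,\Gamma)$-probability navigation field* for a set of starts $\mathcal S$ if there are $C^2$ functions $h_1,h_2,W$ on an open subset of $\mathcal F$ such that:

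1. The set $\mathcal K=\{h_1\le1\}$ is compact, $\mathcal S\subset\{h_1\le0\}$, and $h_2(q)\le1$ implies $|q|\le w$.
2. On $\mathcal K$ the gradients and Hessians of $h_1,h_2,W$ have norm at most $A$. The oscillation of $W$ on $\mathcal K$ and $\log\operatorname{vol}\mathcal K$ are at most $\Gamma$.
3. For $j=1,2$, $\langle g,\nabla h_j\rangle\le-1/A$ on $\mathcal K\cap\{0\le h_j\le1\}$.
4. $\operatorname{div}g-\langle g,\nabla W\rangle\ge1/A$ on $\mathcal K\cap\{h_2\ge0\}$.

The function $h_1$ keeps the robot away from the obstacles, and $h_2$ holds it near the target. Condition 4 is Rantzer's criterion for the density $e^{-W}$.

Proposition 1 shows that any bounded, nearly unbiased estimate of such a field is successful. Propositions 2 and 3 verify the definition for our two fields. In both we take
$$h_2(q)=\vartheta\big((4|q|^2/w_0^2-1)/3\big)$$
for some $w_0\le w$. Here $\vartheta$ is a fixed smooth nondecreasing function that is the identity up to $2$ and constant beyond $3$. Thus $0\le h_2\le1$ means $w_0/2\le|q|\le w_0$.

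**Proposition 1.** *Let $g$ be as in the definition, and let $\xi_t$ be independent copies of a random element $\xi$. Let $f(q,\xi)$ be $C^1$ in $q\in\mathbb R^n$, with $|f|,\|D_qf\|\le U$ and $U\ge2$. Suppose that $b=\mathbb Ef(\cdot,\xi)$ satisfies $\|b-g\|_{C^1}\le1/(4nA^2)$. Put $\ell=\log(AU\Gamma/\Delta)$. Then, for an $\eta$ depending only on $n,A,U,\ell$, the motion*
$$q_{t+1}=q_t+\eta\big(f(q_t,\xi_t)+\zeta_t\big)$$
*is $(T,\Delta)$-successful from every point of $\mathcal S$, with $T\le CA^4U^2(\Gamma+\ell)\ell$.*

*Proof.* For a large $C_1=C_1(n)$ take
$$\eta=\frac1{C_1A^3U^2\ell},\qquad T=\Big\lceil\frac{C_1A(\Gamma+\ell)}{\eta}\Big\rceil.$$
Conditions 3 and 4 hold for $b$ with $1/(2A)$ in place of $1/A$.

Let $\tau_1$ be the first time that $h_1(q_t)>1/2$. Steps have length at most $2\eta U\le1/(4A)$. By compactness of $\mathcal K$ and the bound on $\nabla h_1$, every segment begun before $\tau_1$ lies in $\mathcal K$. On such a step, the increment $Z$ of any $h\in\{h_1,h_2,W\}$ satisfies, conditionally on the past,
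$$|Z|\le2\eta AU,\qquad|\mathbb EZ-\eta\langle b,\nabla h\rangle|\le2A\eta^2U^2\le\frac\eta{8A}. \tag{5}$$

*Safety.* Put $\theta=1/(16\eta A^3U^2)=C_1\ell/16$, so that $|\theta Z|\le1/2$. When $0\le h_j(q_t)\le1/2$, the increment of $h_j$ obeys
$$\mathbb Ee^{\theta Z}\le1-\frac{\theta\eta}{4A}+4\theta^2\eta^2A^2U^2=1.$$
When $h_j(q_t)<0$, we have $e^{\theta h_j(q_{t+1})}\le2$. Therefore $\mathbb Ee^{\theta h_1(q_{T\wedge\tau_1})}\le1+2T$, and
$$\Pr(\tau_1\le T)\le(1+2T)e^{-\theta/2}\le\Delta/4.$$
Let $\tau_0$ be the first time that $h_2(q_t)\le0$. By the same argument, $h_2$ exceeds $1/2$ between $\tau_0$ and $T\wedge\tau_1$ with probability at most $\Delta/4$.

*Arrival.* It remains to show that $\mathcal B=\{\tau_0\wedge\tau_1>T\}$ has probability at most $\Delta/2$. Put
$$J_t=\prod_{j=1}^{t-1}\det\big(I+\eta D_qf(q_j,\xi_j)\big).$$
Given $(\xi_j,\zeta_j)_{j\ge1}$, the map $q_1\mapsto q_T$ is a diffeomorphism with Jacobian $J_T$, because $\eta U<1$. The point $q_1$ is independent of these variables, and $\zeta_0$ gives it a density at most $C\eta^{-n}$. A change of variables yields
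$$\mathbb E\big[J_T\mathbf 1\{q_T\in\mathcal K\}\big]\le C\eta^{-n}e^\Gamma. \tag{6}$$

The logarithm of each determinant differs from $\eta\operatorname{div}_qf$ by at most $n\eta^2U^2\le\eta/(8A)$. Consider $Y_t=\log J_t-W(q_t)$ before $\tau_0\wedge\tau_1$. By (5) and condition 4, its increments have conditional mean at least $\eta/(4A)$ and size at most $C\eta AU$. Azuma's inequality gives
$$\Pr\Big(\mathcal B,\ Y_T-Y_1<\frac{\eta(T-1)}{8A}\Big)\le e^{-c(T-1)/(A^4U^2)}\le\Delta/4.$$
On the rest of $\mathcal B$ we have $\log J_T\ge\eta(T-1)/(8A)-\Gamma$. By (6), this has probability at most $C\eta^{-n}e^{2\Gamma-\eta(T-1)/(8A)}\le\Delta/4$. ∎

**Proposition 2.** *For large $H=H(n)$, the field of Section 3.1 is a $(C,C\Lambda/w)$-probability navigation field for $\mathcal S$, and $\|g\|_{C^2}\le C$.*

*Proof.* Until the last paragraph, constants do not depend on $H$, and $o(1)$ refers to $H\to\infty$, uniformly in the world.

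For $q\in\mathcal U$, let $z$ be a nearest point of $H\mathbb Z^n$ and let $P_q=P\cap B(q,H/2)$. Checking each coordinate shows that every block meeting the open ball $B(q,H/2)$ contains $z$. Any two points of $P_q$ are therefore joined through $z$, and
$$|D(v)-D(v')|\le2nH\qquad(v,v'\in P_q). \tag{7}$$
Cutting a route into pieces of length at most $H/4$ shows that $P$ is connected and $D\le C\Lambda$.

Let $\pi_q$ be the probability distribution on $P_q$ proportional to $e^{-a(2D(v)+|q-v|^2)}$. A nearest point $v_0(q)\in P$ satisfies $|q-v_0|^2\le d^2+n$. Call $v\in P_q$ *near* if $|q-v|^2\le d^2+6nH$. By (7), the other points have total weight at most $CH^ne^{-anH}$. They include all points affected by the cutoff $\phi$. Consequently
$$-\nabla W=2a\,\mathbb E_{\pi_q}(v-q)+o(1),\qquad\frac{\operatorname{div}\nabla\rho}{\rho}=4a^2\,\mathbb E_{\pi_q}|v-q|^2-2an+o(1), \tag{8}$$
and $W=2aD(v_0)+ad^2+O(H)$.

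*The obstacles.* Let $W_0$ be the mollification of $2aD(v_0(\cdot))$ at radius $H/8$. If $|q'-q|\le H/8$, then $v_0(q')\in P_q$. So (7) shows that $W_0$ has bounded first and second derivatives on $\mathcal U$, and that $W-W_0=ad^2+O(H)$. Put
$$h_1=\frac{400(W-W_0)}{aH^2}-1=\Big(\frac{20d}{H}\Big)^2-1+o(1).$$
Then $h_1\le0$ on $X\supset\mathcal S$, and $\mathcal K$ is a compact subset of $\{d\le H/10\}$. In particular, $g=-\nabla W$ near $\mathcal K$.

Suppose $0\le h_1(q)\le1$, so that $d\ge H/30$. Let $v$ be near, and let $x$ be the projection of $q$ onto a block of $X$ containing $v$. Each $q_j-x_j$ is either $0$ or $q_j-z_j$. Hence
$$\langle q-z,q-x\rangle=|q-x|^2\ge d^2.$$
Also $|x-v|^2\le|q-v|^2-|q-x|^2\le6nH$. It follows that $\langle q-z,q-v\rangle\ge d^2-CH^{3/2}$. Averaging over $v$ and using (8), we obtain $|g|\ge cH$. Thus
$$\langle g,\nabla(W-W_0)\rangle\le-|g|^2+C|g|\le-cH^2,$$
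which is condition 3 for $h_1$.

*The target.* Take $w_0=1/2$. If $|q|\le1/2$ and $v\ne0$, then $|q-v|\ge|q|$ and $D(v)\ge|v|_1$. So $\pi_q(v)\le e^{-2a|v|_1}$, and $|\mathbb E_{\pi_q}v|<1/8$. By (8), $\langle g,q\rangle\le-1$ for $1/4\le|q|\le1/2$. This is condition 3 for $h_2$.

*Condition 4.* Let $q\in\mathcal K$ with $|q|\ge1/4$. At most one $v\in P$ has $|q-v|<1/4$, and it is not the origin. It has a neighbor $v'$ with $D(v')=D(v)-1$ and $|q-v'|^2<2$. Then $\pi_q(v')\ge\pi_q(v)$, so $\pi_q(v)\le1/2$. Therefore $\mathbb E_{\pi_q}|v-q|^2\ge1/32$, and
$$\operatorname{div}g-\langle g,\nabla W\rangle=\frac{\operatorname{div}\nabla\rho}\rho\ge\frac{a^2}8-2an+o(1)\ge1.$$

Finally fix $H$. Differentiating (1) bounds the derivatives of $W$ of orders one to three by a constant. The oscillation of $W$ is at most $C\Lambda$, and $\mathcal K\subset B(0,2\Lambda)$. This gives condition 2 and the bound on $g$. ∎

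**Proposition 3.** *Let $\varepsilon=e^{-C_2m}$ with $C_2=C_2(n,\kappa)$ large. Then the field (3) is an $(e^{Cm},e^{Cm})$-probability navigation field for the starts of clearance at least $w$, with $C=C(n,\kappa)$.*

*Proof.* Here $O(\cdot)$ hides a factor $e^{Cm}$ that does not depend on $\varepsilon$. Let $d$ be the distance to $\partial\mathcal F$, and let $\nu=\nabla d$ on the collar $\{d<w/2\}$. By Lemma 3 in the Appendix, the derivatives of $\beta$ are $O(1)$, and $\beta\ge e^{-Cm}\min(d,1)$. On the collar, $\beta=kd$, where $1/k$ and the $C^2$ norm of $k$ are $O(1)$.

Take
$$h_1=2-\beta/\varepsilon^2,\qquad w_0=w/2,\qquad W=\varepsilon^{-7}V.$$
Then $\mathcal K=\{\beta\ge\varepsilon^2\}$, and conditions 1 and 2 follow.

If $\varepsilon^2\le\beta\le2\varepsilon^2$, then $d=O(\varepsilon^2)$ and $|\nabla\beta|\ge k/2$. Hence
$$\langle g,\nabla\beta\rangle=\beta\big(\varepsilon|\nabla\beta|^2-\beta\langle q,\nabla\beta\rangle\big)\ge\varepsilon^4.$$
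If $w/4\le|q|\le w/2$, then $\langle g,q\rangle\le-\beta^2|q|^2+O(\varepsilon)\le-\varepsilon$. This proves condition 3.

For condition 4, let $q\in\mathcal K$ with $|q|\ge w/4$. We have
$$-\langle g,\nabla W\rangle\ge\varepsilon^{-7}\beta^2|\nabla V|^2\ge0.$$
If $|\nabla V|\ge\varepsilon$, this is at least $1/\varepsilon\ge1+|\operatorname{div}g|$, as required. It remains to show that $\operatorname{div}g\ge\varepsilon$ when $|\nabla V|<\varepsilon$.

Outside the collar $\nabla V=q+O(\varepsilon)$, so such a point lies in the collar. There $\nabla V=q-(\varepsilon/d)\nu+O(\varepsilon)$, which gives
$$\varepsilon/d=|q|+O(\varepsilon),\qquad d=O(\varepsilon),\qquad q=|q|\nu+O(\varepsilon).$$
Next to the outer sphere, convexity gives $\langle q,\nu\rangle\le d$, contradicting these relations. So $q$ is next to an obstacle $i$, and
$$c_i=q-(R_i+d)\nu=(|q|-R_i)\nu+O(\varepsilon).$$
Since $|c_i|\ge R_i+w$, we conclude that $|q|\ge2R_i$.

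With $\Pi=I-\nu\nu^T$ we have $\nabla^2d=\Pi/(R_i+d)$, and so
$$\nabla^2V=\Big(1+\frac\varepsilon{d^2}\Big)\nu\nu^T+\Big(1-\frac{|q|}{R_i}\Big)\Pi+O(\varepsilon).$$
Moreover $Q=k^2\Pi+O(\varepsilon)$ and $\nu^TQ\nu=\beta^2+|\Pi\nabla\beta|^2=O(\varepsilon^2)$, while $\varepsilon/d^2=O(1/\varepsilon)$. Therefore
$$\operatorname{div}g=-\operatorname{tr}(Q\nabla^2V)+O(|\nabla V|)=(n-1)k^2\Big(\frac{|q|}{R_i}-1\Big)+O(\varepsilon)\ge\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Apply Proposition 1 to $f(q,\xi)=(K_\Omega*g)(q+\xi)$. By Proposition 2 and Lemma 1, a constant $\Omega$ makes the bias small enough. In the original units we may take $U=Ce^{C\sigma^2/w^2}$, and the bound on $T$ follows. ∎

*Proof of Theorem 2.* By Lemma 2, all but two of the obstacle factors in each term of $\tilde g$ are bounded by $1$. Also $M\le R_0^n$ and $\|\phi_0\|_{C^1}\le e^{Cm}$. Hence $\|\tilde g(\cdot\,;\hat c)\|_{C^1}\le e^{Cm}$ for every $\hat c$.

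The mean of $u/\eta$ in (4) is $\chi_\Omega*g$. By Lemma 3, $g$ is entire and $\int|g(x+iy)|\,dx\le e^{Cm}$ for $|y|\le s$. Shifting the contour gives $|\hat g(\omega)|\le e^{Cm-s|\omega|}$, so
$$\|\chi_\Omega*g-g\|_{C^1}\le e^{Cm-s\Omega/2}.$$
Take $\Omega$ to be a large multiple of $m/s$, so that $\Omega\le Cm^{1-1/n}$. Propositions 1 and 3 then apply with $U=\exp(Cm+C\sigma^2m^{2-2/n})$. None of $s,\varepsilon,\Omega,\eta$ depends on the true centers. ∎

*Proof of the Corollary.* The path is compact and the obstacle set is closed. For small $w$, the $2w$-neighborhood of the path therefore meets the obstacles with probability $\Delta'<\Delta$. It contains a polygonal route of clearance $w$. Apply Theorem 1 to this neighborhood with permitted probability $\Delta-\Delta'$. ∎

## 5 Some examples

This section constructs the worlds of Theorem 3. We first show that a fast feedback must act almost identically at all points of some region. Each example makes such behavior lead to collisions.

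Fix any memoryless feedback, and suppose now that $\Sigma_0\succeq\sigma^2I$. Let $\bar u=u\min(1,4/|u|)$ be the step shortened to length at most $4$. At the true position $q$ put
$$b_1(q)=\mathbb E\bar u,\qquad b_2(q)=\mathbb E|\bar u|^2,\qquad\alpha(q)=|b_1(q)|+b_2(q)\le20.$$

**Proposition 4.** *Suppose that with probability at least $1/2$, within $T$ steps, the path has a vertex in $B(x_0,1/4)$ and a later vertex outside $B(x_0,2)$. Then $\alpha(q^0)\ge c/T$ for some $q^0\in B(x_0,2)$.*

*Proof.* Let $\bar\alpha$ be the supremum of $\alpha$ on $B(x_0,2)$, and put $Y_t=\sum_{j<t}\mathbf 1\{q_j\in B(x_0,2)\}\bar u_j$. On the stated event, $\max_{t\le T}|Y_t|\ge1/2$. Separating the drift and applying Doob's inequality gives $1/4\le T\bar\alpha+2\sqrt{T\bar\alpha}$. ∎

**Proposition 5 (parallel motion).** *For $0<\delta<1$ there is $\gamma=\gamma(n,\delta)\in(0,1)$ with the following property. Let $\mathcal E$ be a centered ellipsoid with semi-axes at most $\lambda$. Let $1\le N\le\gamma^2\sigma^2/\lambda^2$ and $\alpha(q^0)\ge e^{-N}$.*

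*Then there is $q^*\in q^0+(3N/\gamma)\mathcal E$ such that, whenever $B(x,2)$ and $B(x',2)$ lie in $q^*+\mathcal E$, the motions from $x$ and $x'$, ignoring obstacles, admit the following coupling. With probability at least $1-\delta$, the first path reaches the unit sphere about $x$, first at a point $x+z$, and the second passes within $\delta$ of $x'+z$ before leaving $B(x',2)$.*

*Proof.* Describe positions by linear coordinates $p$ in which $\mathcal E$ is the unit ball, but keep the original coordinates for the steps. Put $S=\sqrt N/\gamma$. The measurement covariance in the new coordinates is at least $S^2I$, and we regard any excess as part of $\zeta$. Then $b_j=G*m_j$, where $G$ is the density of $\mathcal N(0,S^2I)$, $|m_1|\le4$ and $0\le m_2\le16$.

Let $p^*$ maximize $\alpha(p)e^{-|p-p^0|^2/2S^2}$, and put $\alpha^*=\alpha(p^*)\ge e^{-N}$. Then $|p^*-p^0|^2\le2S^2(N+3)$, so $|p^*-p^0|\le3N/\gamma$.

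*The drift is nearly constant.* For a real unit vector $\mathbf e$, consider the entire function
$$F(t)=b_1(p^*+t\mathbf e)\exp\Big(-\frac{t^2+2t\langle\mathbf e,p^*-p^0\rangle}{2S^2}\Big).$$
On the real axis $|F|\le\alpha^*$, by the choice of $p^*$. The Gaussian integral gives $|b_1(p+iy)|\le4e^{|y|^2/2S^2}$. So on the strip $|\operatorname{Im}t|\le S\sqrt N$,
$$|F|\le4e^{2N+3}\le\alpha^*e^{8N}.$$
The three-lines theorem gives $|F(t)|\le\alpha^*e^{8\gamma|\operatorname{Im}t|}$ there. Cauchy's estimate on discs of radius $1/\gamma$ then gives $|F'|\le C\gamma\alpha^*$ on the real axis. The exponential factor in $F$ is $1+O(\gamma)$ for $|t|\le1$. Hence
$$|b_1(p)-b_1(p^*)|\le C\gamma\alpha^*\qquad(|p-p^*|\le1). \tag{9}$$

*The law of the step is nearly constant.* For the same $p$,
$$\int m_2(y)\,|G(y-p)-G(y-p^*)|\,dy\le C\gamma\alpha^*. \tag{10}$$
Indeed, with $y=p^*+SZ$, the ratio of the two densities differs from $1$ by at most $(1+|Z|)e^{|Z|/S}/S$. The region $|Z|\le C\sqrt N$ contributes at most $C\gamma b_2(p^*)$. For large $C$, the Gaussian tail contributes at most $\gamma e^{-N}$.

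*The coupling.* At each step couple the two measurements maximally, use the same $\zeta$, and move both robots by their shortened steps. Let $\tau$ be the first step at which either robot leaves the open ball of radius $2$ about its start. Shortening can affect only this last step, so the resulting paths are initial pieces of the true paths.

Let $\mathbf e$ be a unit vector with $\langle\mathbf e,b_1(p^*)\rangle=|b_1(p^*)|$. Before $\tau$, the quantity $\langle\mathbf e,q_t-x\rangle+|q_t-x|^2/8$ has expected increment at least
$$\tfrac12|b_1(p^*)|+\tfrac18b_2(p^*)-C\gamma\alpha^*\ge\alpha^*/16$$
for small $\gamma$. It is bounded up to time $\tau$, so $\mathbb E\tau\le C/\alpha^*$.

Put $Y_t=(q_t-x)-(q'_t-x')$. Before $\tau$, the conditional mean and second moment of its increments are at most $C\gamma\alpha^*$ in size, by (9) and (10) respectively. Doob's inequality gives $\mathbb E\max_{t\le\tau}|Y_t|\le C\sqrt\gamma$.

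Choose $\gamma$ so that this is at most $\delta^2$. With probability at least $1-\delta$, the two linearly interpolated displacements then differ by at most $\delta$ up to $\tau$. On this event the first displacement reaches length at least $2-\delta>1$, which proves the claim. ∎

Now fix a start and replace $\mathcal F$ by the component containing it. Call $x$ a *gate* if:

- $B(x,3)$ misses the target region;
- every collision-free polygonal path from the start to the target region has a vertex in $B(x,1/4)$;
- $\mathcal F\cap B(x,3)$ lies within $1/20$ of a line through $x$, called its *axis*.

**Proposition 6.** *There are $c_0,C_0>0$, depending only on $n$, with the following property. Let $x_0$ be a gate, let $\mathcal E$ be a centered ellipsoid with semi-axes at most $\lambda$, and let $C_0\le N\le c_0\sigma^2/\lambda^2$. Suppose that for every $q^*\in x_0+C_0N\mathcal E$, the set $q^*+\mathcal E$ contains the balls of radius $3$ about two gates whose axes make an angle of at least $30^\circ$. Then every $(T,1/4)$-successful memoryless feedback has $T\ge e^{N/2}$.*

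*Proof.* Suppose $T<e^{N/2}$. Proposition 4 gives $q^0\in B(x_0,2)\subset x_0+\mathcal E$ with $\alpha(q^0)\ge e^{-N}$. Apply Proposition 5 with $\delta=1/10$, and take the two gates in $q^*+\mathcal E$.

By the Markov property, within $1/4$ of each gate there is a point from which the robot reaches distance $2$ without collision with probability greater than $2/3$. Couple the motions from these two points. With positive probability both do so, and the conclusion of Proposition 5 also holds.

The unit vector $z$ then lies within $1/10$ of the first axis and within $1/5$ of the second, both translated to the origin. This forces an angle below $18^\circ$, a contradiction. ∎

### 5.1 A winding corridor

*Proof of Theorem 3(a).* Take a Hamiltonian path in the grid $1000\{-J,\dots,J\}^n$. Replace the middle fifth of each edge by a semicircle of radius $100$. The ends of this curve are the start and the target. Let $\mathcal F$ be its open $w$-neighborhood, in units where $w$ is a sufficiently small absolute constant.

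Consider the points at angles $45^\circ$ and $135^\circ$ on a semicircle. Every route passes within $w$ of each of them, and free segments there have length $O(\sqrt w)$. Within distance $3$, the tube stays within $9/200+O(w)<1/20$ of the tangent. So these points are gates with perpendicular axes.

Let $\mathcal E$ be the ball of radius $\lambda=2000\sqrt n$, let $N=c_0\sigma^2/\lambda^2$, and let $x_0$ be a gate next to the center of the grid. With $J=\lceil CN\rceil$, Proposition 6 applies. The curve has length at most $CN^n$. ∎

### 5.2 A lattice of balls

*Proof of Theorem 3(b).* Take units with $r=1/8$. Cover the unit sphere by $k=k(n)\ge5$ balls of radius $1/20$ centered on it. Use Proposition 5 with $\delta=1/(4k)$, the ball $\mathcal E$ of radius $\lambda=\sqrt n+4$, and $N=\gamma^2\sigma^2/\lambda^2$.

Let $x_0=(1,\dots,1)$. Center obstacles at all points of $2\mathbb Z^n$ within $CN$ of $x_0$, for a large $C$. Place the target at distance $2CN$ from $x_0$, inside the workspace $B(x_0,3CN)$.

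Suppose the feedback is $(T,1/(5k))$-successful from all starts of clearance at least $r$, with $T<e^{N/2}$. Propositions 4 and 5 give a point $q^*$ well inside the lattice. Let $c_i$ be a nearest obstacle center, and take $x=q^*$.

For some center $\mathbf e$ of the covering, the exit direction $z$ is within $1/20$ of $\mathbf e$ with probability at least $1/(2k)$. The start $x'=c_i-\mathbf e$ has clearance at least $7/8$. From it, with probability at least $1/(4k)$, the robot passes within $1/10$ of $c_i$ before moving distance $2$. This is a collision, which proves (b) with $\Delta_n=1/(5k)$. ∎

### 5.3 Overlapping discs

*Proof of Theorem 3(c).* Let $N=c_1(r/w)^{1/3}$ and $H=10C_0N$, with $c_1$ small. Define a $C^1$ function by
$$F(X)=2H-\frac{X^2}{2H}\quad(|X|\le2H),\qquad F(X+4H)=-F(X).$$
Let $\theta$ be a small absolute constant. Use the physical coordinates
$$(x,y)=(\mu X,\mu'Y),\qquad\mu=\sqrt{20rw/\theta},\quad\mu'=5wH/\theta.$$
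The route is the arc $Y=F(X)$, $|X|\le3H^2$, with the start and target at its ends. For small $w/r$ we have $\mu'\le\mu$. Physically, the arc is then a graph with slope at most $2$, second derivative $\pm1/(4r)$, and length at most $Cr(r/w)^{1/6}$.

Let $p_0+2w\nu$, with $|\nu|=1$, be a point at distance $2w$ from the arc, with nearest point $p_0$. Taylor's formula gives $\langle p-p_0,\nu\rangle\le|p-p_0|^2/(8r)$ for all $p$ on the arc. Hence the disc of radius $r$ about $p_0+(r+w)\nu$ is at distance $w$ from the arc. It contains $p_0+2w\nu$ in its interior.

By compactness, finitely many such discs cover all points at distance $2w$. Take them as the obstacles, inside an enclosing workspace disc. The route has clearance $w$, and its free component lies in
$$|Y-F(X)|\le\theta/H.$$

Work now in the coordinates $(X,Y)$, where the measurement covariance is at least $(\sigma/\mu)^2I$. Since $|F''|=1/H$, free segments have length $O(\sqrt\theta)$. Thus every point of the arc with $|X|\le3H^2-H$ is a gate, with the tangent as its axis. At each height $|Y|\le H$, every period contains two crossings with opposite slopes of size between $\sqrt2$ and $2$. Their axes make an angle greater than $30^\circ$.

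Let $x_0=(2H,0)$, and let $\mathcal E$ have semi-axes $20H$ in $X$ and $10$ in $Y$. Every $q^*\in x_0+C_0N\mathcal E$ has $|X|\le2H^2+2H$ and $|Y|\le H$. The two crossings at its height within horizontal distance $4H$ are the gates required by Proposition 6. The remaining condition,
$$N\le c_0\frac{(\sigma/\mu)^2}{(20H)^2},$$
amounts to $N^3\le c\sigma^2/(rw)$, which holds for small $c_1$. ∎

## 6 Summary

Under independent centered Gaussian tracking errors of known covariance, and with exact actuation, localization noise never closes a passage to a memoryless robot. It affects only the travel time. In general known worlds the worst-case factor is $\exp(\Theta(\sigma^2/w^2))$. Among disjoint planar discs of comparable radii, with bounded noise-to-radius ratios, narrow gaps cost only polynomial time, even with noisy measurements of the centers. With overlapping discs this fails.

We have not optimized the constants, and the gains in the proofs are very conservative. Two quantitative questions remain open. For $n\ge3$ and fixed $\sigma/r>0$, Theorem 2 is quasi-polynomial in $1/w$, and we do not know whether a polynomial bound holds. For overlapping planar discs at fixed $\sigma/r$, with routes of polynomial length, the worst-case growth of $\log T$ lies between $(r/w)^{1/3}$ and $(r/w)^2$.

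## Appendix

We prove the bounds on $\beta$ used in Section 4. The notation is that of Section 3.2, $d$ is the distance to $\partial\mathcal F$, and constants depend on $n$ and $\kappa$. Note that $s^n\le Cm$ and $R_0,L,1/w\le e^{Cm}$.

**Lemma 3.**

*(i) The function $\beta$ is entire. At $x+iy$ with $|y|\le s$, it and its derivatives of order at most four are bounded by $e^{Cm-|x|^2/3L^2}$.*

*(ii) On $\mathcal F$, $\beta\ge e^{-Cm}\min(d,1)$.*

*(iii) On $\mathcal F\cap\{d<w/2\}$, $\beta=kd$ with $k\ge e^{-Cm}$ and $\|k\|_{C^2}\le e^{Cm}$.*

*Proof.* (i) The unit balls about $c_1,\dots,c_M$ are disjoint, so $\sum_ie^{-|x-c_i|^2/2s^2}\le Cs^n$. For $|y|\le2s$ this gives
$$\prod_{i\ge1}|\beta_i(x+iy)|\le\exp\Big(C\sum_ie^{-|x-c_i|^2/2s^2}\Big)\le e^{Cm}.$$
Also $|\beta_0(x+iy)|\le CL^2e^{-|x|^2/2L^2}$. Cauchy's estimates give the bounds on the derivatives.

(ii) Let $f(t)=-\log(1-e^{-t^2/4})$. This function is decreasing, and $f(|x|)$ is integrable on $\mathbb R^n$. If $|q-c_i|\ge2\kappa$, then for every $x\in B(c_i,1)$,
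$$-\log\beta_i(q)\le f(|q-c_i|/s)\le f(|q-x|/2s).$$
Integrating over these disjoint balls shows that the product of all such factors is at least $e^{-Cs^n}$.

At most $C$ factors remain, including $\beta_0$. Each is at least $e^{-Cm}\min(d_i,1)$, where $d_i$ is the distance to its sphere. At most one $d_i$ is less than $w/2$. This proves (ii).

(iii) On the collar, $d$ is the distance to a single sphere of radius at least $1$, so its derivatives of fixed order are bounded. With $\nu=\nabla d$,
$$k(q)=\int_0^1\big\langle\nabla\beta(q-td\nu),\nu\big\rangle\,dt.$$
The upper bound follows from (i) and the lower bound from (ii). ∎
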